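\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{conj}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Computational Limits of Hypergraph Clustering\\ via Hidden Trades of Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $d$-uniform hypergraph stochastic block model in which $k$ communities of size $s$ cover all $n$ nodes. The convex relaxation of Lee, Kim and Chung recovers them once a signal-to-noise ratio $\Gamma$ exceeds a constant, whereas exhaustive search needs only $\Gamma\gtrsim k^{1-d}\log n$. We prove, by reduction from partite hypergraph planted clique, that much of this gap is unavoidable. For every $d\ge2$, densities bounded away from $0$ and $1$, and $n^{\delta}\le k\le\sqrt n$, no polynomial-time algorithm classifies a positive fraction of the nodes when $\Gamma\le n^{-\delta}k^{-1/2}$. A second reduction covers sparse hypergraphs and constant density gaps. For $d\ge3$ it shows that a partition into cliques of size $n^{1/2-1/(4d-2)-\delta}$ is hard to recover, so the $\sqrt n$ barrier cannot be lowered by a polynomial factor uniformly in $d$. The model has no outliers and no adversary. The reductions hide a second partition that differs from the first on about $\sqrt k$ communities.
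\end{abstract}

\section{Introduction}

Hypergraph clustering asks for groups of objects that interact strongly in tuples of size $d$. Its basic benchmark is the hypergraph stochastic block model (\textsf{SBM}). There, an edge inside a community appears with probability $p$, and any other edge with probability $q<p$.

Lee, Kim and Chung \cite{LKC} treated this model with a growing number of communities. Their algorithm, \textsf{CRTMLE}, truncates the maximum likelihood estimator (MLE) to its pairwise part and relaxes the result to a semi-definite program. Suppose there are $k\ge\log n$ communities of size $s=n/k$. Their condition (14) then says that \textsf{CRTMLE} achieves exact recovery when
\begin{equation}\label{eq:snr}
\Gamma:=\frac{(p-q)^2}{p}\Big(\frac sk\Big)^{d-1}
\end{equation}
exceeds a large constant. For constant $p$ and $q$ this means $s\gtrsim\sqrt n$, whatever the value of $d$. They leave open whether $\sqrt n$ is the computational limit, and point out that their theorem has no known converse.

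In this paper we prove converses that apply to all polynomial-time algorithms. The difficulty is that the communities cover every node. If there are many outlier nodes, a reduction can hide one community among them and plant the others itself. Without outliers, the communities that it plants reveal the last one. This is the case that Kothari, Vempala, Wein and Xu \cite{KVWX} could not reach by reduction.

\subsection{Main Contributions}

We assume the partite hypergraph planted clique conjecture of Brennan and Bresler \cite{BB}. For $s$ a power of two, we show that every efficient estimator misclassifies all but a vanishing fraction of the nodes in two regimes.
\begin{enumerate}
\item \emph{Weak signals} (Theorem \ref{thm:A}). The densities are bounded away from $0$ and $1$, $n^\delta\le k\le\sqrt n$, and $\Gamma\le n^{-\delta}k^{-1/2}$. This includes the ordinary graph \textsf{SBM}.
\item \emph{Arbitrary sparsity} (Theorem \ref{thm:B}). The ratio $p/q$ is bounded, $q$ is bounded away from $1$, $n^\delta\le k\le n^{2/3}$, and $\Gamma\le n^{-\delta}/s$. This includes planted cliques when $d\ge3$.
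\end{enumerate}
The gap between exhaustive search and \textsf{CRTMLE} is a factor of about $k^{d-1}$. Our results locate the computational limit within a factor $\sqrt k$ or $s$, neither of which depends on $d$. We do not close this remaining factor. In particular, for fixed $d$ the exact $\sqrt n$ barrier stays open.

The main idea is a \emph{trade}, a term we borrow from design theory. The reduction plants a complete partition itself. The hidden clique then selects $j\approx\sqrt k$ communities and cuts their union crosswise into $j$ new ones, which are planted as well. An efficient estimator cannot notice the addition, so it keeps reporting the old communities. But the old and new communities play symmetric roles. Hence it reports the new ones equally often, which exposes the clique.

Section \ref{sec:setup} states the model and the assumption. Section \ref{sec:reduction} describes the reduction, and Section \ref{sec:main} gives the main results. Section \ref{sec:ext} treats partial observations and unbalanced sizes. The main proofs are in Section \ref{sec:proofs}, followed by concluding remarks and appendices.

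\subsection{Related Works}

\subsubsection{Graph Clustering}
For $d=2$, the condition $\Gamma\asymp1$ is the Kesten--Stigum bound up to constants. Chen and Xu \cite{CX} determined the order of the statistical limit for growing $k$, and conjectured a hard phase between the two limits. There is strong evidence from low-degree polynomials \cite{KVWX,CMSW,CGV}. The last two works also show that the picture changes for sparse graphs with $k\gg\sqrt n$ and $p/q$ large.

Published reductions concern other models. These include a single community \cite{MW,HW,BBH,BJ}, and two unequal communities or hidden partitions among outliers \cite{BB}. They also include many cliques that leave part of the graph uncovered \cite{KVWX}. We know of no published reduction from a planted clique assumption that gives a statistical--computational gap for the balanced \textsf{SBM} itself.

\subsubsection{Hypergraph Clustering}
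We group the relevant results by the kind of limit they address.

\smallskip\noindent\textbf{Information-theoretic limits.}
Kim, Bandeira and Goemans \cite{KBG} found the sharp threshold for two communities. They also analyzed the truncate-and-relax strategy, and Gaudio and Joshi \cite{GJ} sharpened that analysis.

\smallskip\noindent\textbf{Efficient algorithms and computational limits.}
For growing $k$ and constant densities, both \cite{CZ} and \cite{LKC} reach $s\gtrsim\sqrt n$. For a single planted community, Luo and Zhang \cite{LZ} gave reductions from hypergraph planted problems, and Fu and Sohn \cite{FS} found sharp low-degree thresholds.

\smallskip\noindent\textbf{Borrowed tools.}
We use rejection kernels \cite{MW,HW,BBH}. From \cite{BB} we take three devices: applying a linear map and then whitening the noise, treating tuples of vertices as single vertices, and guessing a few clique vertices to fill in entries of lower order. Testing one pair of nodes is the recovery task used in \cite{CMSW}.

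\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\mathcal E$ for the family of $d$-subsets of $[n]$. The spectral norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $(z)_+=\max(z,0)$. The integer $d\ge2$ is fixed. Limits are taken along a sequence of parameters computable in polynomial time. \emph{Efficient} means randomized polynomial-time. Real numbers are handled to polynomially many bits, and we ignore the resulting negligible errors.

\section{Problem Setup}\label{sec:setup}

A partition $\Phi:[n]\to[k]$ is \emph{balanced} if all its communities have size $s=n/k$. For $e\in\mathcal E$, let $T_e(\Phi)=1$ if $e$ lies inside one community, and $T_e(\Phi)=0$ otherwise.

\begin{defi}[The Balanced Hypergraph \textsf{SBM}]
Under $\mathsf{HSBM}(\Phi)$, the bits $\mathbf W=(W_e:e\in\mathcal E)$ are independent, with $W_e\sim\Ber(p)$ if $T_e(\Phi)=1$ and $W_e\sim\Ber(q)$ otherwise. The ground truth $\Phi^*$ is a uniformly random balanced partition.
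\end{defi}

This is a special case of the weighted model in \cite{LKC}, so our lower bounds hold there too. An estimator $\hat\Phi(\mathbf W):[n]\to[k]$ may depend on $k$, $p$ and $q$. Its error is
\[
\err(\hat\Phi,\Phi^*)=\frac1n\min_{\pi}\big|\{i:\Phi^*(i)\ne\pi(\hat\Phi(i))\}\big|,
\]
where $\pi$ ranges over permutations of $[k]$.

\begin{defi}[Hardness]
\emph{Clustering is hard} if $\E[\err(\hat\Phi,\Phi^*)]\to1$ for every efficient estimator $\hat\Phi$.
\end{defi}

Hardness rules out exact recovery, almost exact recovery, and recovery of any fixed fraction of the nodes.

\medskip\noindent\textbf{Hardness assumption.}
Take $K$ known parts with $M$ vertices each. Under $H_0$, every set of $D$ vertices is an edge independently with probability $1/2$. Under $H_1$, we also pick one uniformly random vertex from each part and turn these $K$ vertices into a clique.

\begin{conj}[Partite Hypergraph Planted Clique \cite{BB}]\label{conj}
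Fix $D\ge3$ and $\kappa\in(0,1)$, and let $K=\lfloor M^{1-\kappa}\rfloor$. For every efficient test of $H_0$ against $H_1$, the sum of the two error probabilities is bounded away from zero as $M\to\infty$.
\end{conj}

Conjecture 2.3 of \cite{BB} asserts hardness for all $K=o(\sqrt{KM})$, so the form above is weaker. We use it with a constant order $D$ that depends on $d$ and on the slack $\delta$. We make no claim from the planted clique conjecture for graphs alone.

\section{Reduction Description}\label{sec:reduction}

The reduction has three stages. We recast the planted clique as a hidden setting of switches, let that setting define a trade, and use an estimator to test a pair of nodes.

\subsubsection{The switch model}
There are $j$ \emph{community switches} with $g$ options each, and $B$ \emph{label switches} with $m$ options each. For a constant $\eta\in(0,1)$, we require
\begin{equation}\label{eq:sizes}
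\begin{gathered}
2\le j\le n^{-\eta}g,\qquad 1\le B\le n^{-\eta}m,\\
jg\le k,\qquad m\le n,\qquad j\mid s.
\end{gathered}
\end{equation}
A \emph{setting} is a pair $x=(u,y)\in[g]^j\times[m]^B$. An \emph{index} is an element of
\[
\mathcal F:=([j]\times[g])^d\times([B]\times[m])^d .
\]
Thus an index lists $d$ options of community switches and $d$ options of label switches, with repetitions allowed. It is \emph{active} if all of them agree with $x$. Let $\xi(x)\in\{0,1\}^{\mathcal F}$ indicate the active indices.

\begin{defi}[Switch Model]
Fix $\beta=2^{-t}$ for a positive integer $t$. Under $\mathsf P_0$, the bits $\mathbf b=(b_f:f\in\mathcal F)$ are independent $\Ber(\beta)$. Under $\mathsf P_x$, the active bits are set to $1$ instead.
\end{defi}

These laws remain hard to tell apart when a few switches are revealed. The proof is in Appendix \ref{app:source}.

\begin{lem}\label{lem:source}
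Assume Conjecture \ref{conj} and \eqref{eq:sizes}. There are a distribution of settings $x$ and a constant $C_0$ such that every efficient $\{0,1\}$-valued test $\psi$ satisfies
\begin{align}
\E_0\psi(\mathbf b,u_1)&=\E_1\psi(\mathbf b,u_1)+o(1),\label{eq:hint1}\\
\E_1\psi(\mathbf b,u_1,u_2,y_1)&\le C_0\,\E_0\psi(\mathbf b,u_1,u_2,y_1)+o(1).\label{eq:hint2}
\end{align}
Both expectations first draw $x$. Then $\mathbf b\sim\mathsf P_0$ under $\E_0$, and $\mathbf b\sim\mathsf P_x$ under $\E_1$.
\end{lem}

\subsubsection{Trading communities}
Fix a balanced partition $\Phi_0$. Name $jg$ of its communities by the pairs $(a,v)\in[j]\times[g]$. The nodes of community $(a,v)$ are written $(a,v,i)$, where $i\in[s]$ is the \emph{slot}. Split $[s]$ into \emph{units} of $j$ consecutive slots.

\begin{defi}[Labeling Scheme]
A labeling scheme attaches each slot $i$ to a label switch $\sigma(i)\in[B]$. It also specifies labels $\ell(a,i,z)\in[j]$ for $a\in[j]$, $i\in[s]$ and $z\in[m]$. Two properties are required.
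\begin{itemize}
\item[(L1)] For all $a$ and $y$, the map $i\mapsto\ell(a,i,y_{\sigma(i)})$ is a bijection from each unit onto $[j]$.
\item[(L2)] For every $z$, there are slots $i,i'$ with $\sigma(i)=\sigma(i')=1$ and $\ell(1,i,z)=\ell(2,i',z)$.
\end{itemize}
\end{defi}

A setting $x$ selects the communities $(a,u_a)$, $a\in[j]$. Let $U_x$ be their union, and give the node $(a,u_a,i)$ the label $\ell(a,i,y_{\sigma(i)})$. Let $\Phi_x$ be the partition obtained from $\Phi_0$ by replacing the selected communities with the $j$ label classes.

By (L1), $U_x$ is a $j\times j$ grid of boxes, each holding $s/j$ nodes. Its rows are communities of $\Phi_0$ and its columns are communities of $\Phi_x$. In particular, $\Phi_x$ is balanced.

\subsubsection{Testing a pair of nodes}
It remains to plant the columns without knowing $x$.

\begin{defi}[Hidden Trade]\label{def:trade}
A hidden trade is a labeling scheme together with an efficient map $\mathbf b\mapsto\mathbf W$. Up to $o(1)$ in total variation, uniformly in $x$, the map must satisfy:
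\begin{itemize}
\item[(H1)] It sends $\mathsf P_0$ to $\mathsf{HSBM}(\Phi_0)$.
\item[(H2)] It sends $\mathsf P_x$ to a product law $\mathsf Q_x$ under which the law of $W_e$ depends only on $T_e(\Phi_0)+T_e(\Phi_x)$ and on whether $e\subseteq U_x$.
\end{itemize}
\end{defi}

\begin{algorithm}[t]
\caption{Pair Test $\tau$ Built from an Estimator $\hat\Phi$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Data}: A hypergraph $\mathbf W$ and two distinct nodes.
\STATE Permute all nodes uniformly at random, and run $\hat\Phi$.
\STATE \textbf{Output}: $1$ if the images of the two nodes lie in one estimated community of size at most $s\sqrt k$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

The law $\mathsf Q_x$ lies outside the model, so an estimator comes with no guarantee on it. Nevertheless, Algorithm \ref{alg} gives the following.

\begin{lem}\label{lem:trade}
Assume Conjecture \ref{conj}, \eqref{eq:sizes}, and $k,s\to\infty$. Suppose that, for some fixed $\beta$, an efficient procedure finds a hidden trade with probability $1-o(1)$. Then clustering is hard.
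\end{lem}

\section{Main Results}\label{sec:main}

\subsection{Hardness of Clustering}

In both theorems, $d\ge2$, $\delta\in(0,1)$ and $R>1$ are fixed, and $s$ is a power of two. This arithmetic restriction leaves every growth exponent of $s$ available.

\begin{thm}[Hardness for Weak Signals]\label{thm:A}
Assume Conjecture \ref{conj}. Let $n^\delta\le k\le\sqrt n$ and $1/R\le q<p\le1-1/R$. Then clustering is hard if
\begin{equation}\label{eq:A}
\Gamma\le n^{-\delta}k^{-1/2}.
\end{equation}
\end{thm}

\begin{thm}[Hardness at Every Sparsity]\label{thm:B}
Assume Conjecture \ref{conj}. Let $n^\delta\le k\le n^{2/3}$, $q\le1-1/R$ and $q<p\le\min(1,Rq)$. Then clustering is hard if
\begin{equation}\label{eq:B}
\Gamma\le n^{-\delta}/s.
\end{equation}
\end{thm}

Since $s\Gamma\le s^d/k^{d-1}=s^{2d-1}/n^{d-1}$, Theorem \ref{thm:B} has the following consequence.

\begin{cor}[Constant Densities]\label{cor:dense}
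Assume Conjecture \ref{conj}, and fix $d\ge3$, $\delta>0$ and $0<q<p\le1$. Clustering is hard if $s$ is a power of two and
\[
n^{1/3}\le s\le n^{\frac12-\frac1{4d-2}-\delta}.
\]
\end{cor}

To see that these obstacles are computational, we record what exhaustive search achieves. The MLE maximizes $\sum_eW_eT_e(\Phi)$ over balanced $\Phi$. The truncated MLE replaces $T_e(\Phi)$ with the number of pairs in $e$ that share a community. Appendix \ref{app:mle} gives the routine union bound; for $d=2$ see also \cite{CX}.

\begin{prop}[Exhaustive Search]\label{prop:mle}
Let $s\ge d$. There is a constant $C_d$ such that, with probability $1-o(1)$, the MLE recovers $\Phi^*$ exactly if $\Gamma\ge C_dk^{1-d}\log n$, and the truncated MLE does so if $\Gamma\ge C_dk^{-1}\log n$.
\end{prop}

\subsection{Comparison with Literature}

\begin{table}[t]
\centering
\caption{Thresholds in the Setting of Theorem \ref{thm:A}}\label{tab}
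\begin{tabular}{|l|l|l|}\hline
Method & Outcome & Condition\\\hline\hline
MLE & succeeds & $\Gamma\gtrsim k^{1-d}\log n$\\
Truncated MLE & succeeds & $\Gamma\gtrsim k^{-1}\log n$\\
Any efficient estimator & fails & $\Gamma\le n^{-\delta}k^{-1/2}$\\
\textsf{CRTMLE} \cite{LKC} & succeeds & $\Gamma\gtrsim1$\\\hline
\end{tabular}
\end{table}

\begin{rmk}[The cost of truncating and relaxing]
Table \ref{tab} separates the two steps of \textsf{CRTMLE}. Truncation weakens the guarantee by a factor $k^{d-2}$, and relaxation by a further factor of about $k$. By Theorem \ref{thm:A}, every efficient method pays the whole first factor and essentially the square root of the second. This includes methods that work with the full adjacency tensor.
\end{rmk}

\begin{rmk}[The graph case]
For $d=2$, exact recovery is possible once $s(p-q)^2\gtrsim\log n$. Theorem \ref{thm:A} shows that it is hard up to $s(p-q)^2=n^{-\delta}\sqrt k$, for polynomially growing $k\le\sqrt n$. The limit conjectured in \cite{CX} is $s(p-q)^2\asymp k$.
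\end{rmk}

\begin{rmk}[Sparsity]
Let $p=a\alpha_n$ and $q=b\alpha_n$, with constants $a>b>0$ and $\alpha_n\to0$. The MLE succeeds for $\alpha_ns^{d-1}\gtrsim\log n$, and \textsf{CRTMLE} for $\alpha_ns^{d-1}\gtrsim k^{d-1}$. Theorem \ref{thm:B} gives hardness for $\alpha_ns^{d-1}\le k^d/n^{1+\delta}$. So a polynomial gap is present whenever $n^{1/d+\Omega(1)}\le k\le n^{2/3}$.
\end{rmk}

\begin{rmk}[Tightness]
At constant densities, \cite{CZ,LKC} succeed for $s\gtrsim\sqrt n$ and every $d$. Corollary \ref{cor:dense} gives hardness below the exponents $2/5$, $3/7$, $4/9,\dots$ for $d=3,4,5,\dots$. Hence $1/2$ is the smallest exponent that works for all $d$. For fixed $d$, our bounds stop short because the choice of $j$ communities out of $k$ must itself be a hidden clique, which forces $j\le\sqrt k$.
\end{rmk}

\section{Model Extensions}\label{sec:ext}

\subsection{Partially Observed Hypergraphs}
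As in \cite{LKC}, let each $W_e$ be observed independently with probability $\varepsilon_n$, and marked as missing otherwise.

\begin{cor}[Missing Data]\label{cor:missing}
Theorem \ref{thm:B} holds in this model with $\varepsilon_n\Gamma$ in place of $\Gamma$.
\end{cor}

We give the proof at the end of Section \ref{sec:proofB}.

\subsection{Unbalanced Sizes and Outlier Nodes}

\begin{cor}[General Size Profiles]
Let $(k,s,p,q)$ satisfy the hypotheses of Theorem \ref{thm:A} or \ref{thm:B}. Add further communities of any prescribed sizes and any number of outliers, with $(ks)^{O(1)}$ nodes in total. Then every efficient estimator achieves exact recovery with probability $o(1)$.
\end{cor}

\begin{proof}
Given a balanced instance, add the extra nodes, sample the edges that meet them, and permute all nodes. Exact recovery in the larger model solves the balanced instance.
\end{proof}

For $d\ge3$ and constant densities, taking $k=s^2$ here extends the hardness of exact recovery in Corollary \ref{cor:dense} to all polynomially large powers of two $s<n^{1/3}$.

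\section{Proof of Main Results}\label{sec:proofs}

We use the following rejection kernel, whose proof is in Appendix \ref{app:kernel}.

\begin{lem}\label{lem:kernel}
Let $Q_0,Q_1$ be efficiently samplable laws with efficiently computable likelihood ratio $L=dQ_1/dQ_0$, and let $\beta\le1/2$. There is an efficient map that sends the bit $1$ to $Q_1$, and sends $\Ber(\beta)$ to a law within total variation distance $Q_1\{L>1/\beta\}$ of $Q_0$.
\end{lem}

\subsection{Concentration Bound of Spectral Norm}\label{sec:norm}

This subsection concerns the scheme for Theorem \ref{thm:A}. Suppose $s=Bm$ and $h:=m/j$ is an integer. Attach $m$ consecutive slots, that is $h$ units, to each label switch. For every $a\in[j]$, every unit and every $z\in[m]$, let $\ell(a,\cdot,z)$ be an independent uniformly random bijection from that unit onto $[j]$. Properties (L1) and (L2) always hold.

For $a,c\in[j]$, define $\mathbf N_{a,c}\in\mathbb R^{s\times Bm}$ by
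\[
\mathbf N_{a,c}(i,(w,z))=\mathbf 1\{\sigma(i)=w\}\Big(\mathbf 1\{\ell(a,i,z)=c\}-\frac1j\Big).
\]
Note that $\sum_c\mathbf N_{a,c}=0$.

\begin{lem}\label{lem:bern}
Let $\mathbf D$ be the coordinate projection onto a fixed union of units. Let $\mathbf G_1,\dots,\mathbf G_j$ be fixed matrices of the same polynomially bounded dimensions, and put $\nu=\sum_c\|\mathbf G_c\|^2$. With probability $1-n^{-\omega(1)}$,
\[
\Big\|\sum_{c}\mathbf D\mathbf N_{a,c}\otimes\mathbf G_c\Big\|\le\sqrt{2h\nu}\,\log^2n .
\]
In particular, $\|\mathbf D\mathbf N_{a,c}\|\le\sqrt{2h}\log^2n$ with probability $1-n^{-\omega(1)}$.
\end{lem}

\begin{proof}
The matrix is a sum of independent centered terms, one for each retained unit and each option $z$. For a unit attached to switch $w$, the term is
\[
\mathbf S=\sum_c\mathbf v_c\mathbf e_{w,z}^\top\otimes\mathbf G_c .
\]
Here $\mathbf e_{w,z}$ is a standard basis vector, and $\mathbf v_c$ is the indicator of the slot labeled $c$ minus $1/j$ times the indicator of the unit. Let $\boldsymbol\Pi$ project onto the zero-sum vectors supported on the unit. Then
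\[
\langle\mathbf v_c,\mathbf v_{c'}\rangle=\mathbf 1\{c=c'\}-\frac1j,\qquad
\E[\mathbf v_c\mathbf v_{c'}^\top]=\frac{\langle\mathbf v_c,\mathbf v_{c'}\rangle}{j-1}\,\boldsymbol\Pi .
\]
The terms $-1/j$ contribute negative semi-definite matrices to $\mathbf S^\top\mathbf S$ and to $\E[\mathbf S\mathbf S^\top]$. Hence
\[
\mathbf S^\top\mathbf S\preceq\nu\,\mathbf e_{w,z}\mathbf e_{w,z}^\top\otimes\mathbf I,\qquad
\E[\mathbf S\mathbf S^\top]\preceq\frac{\nu}{j-1}\,\boldsymbol\Pi\otimes\mathbf I .
\]
Each pair $(w,z)$ occurs in at most $h$ terms, and each unit in $m$ terms. So both matrix variances have norm at most $2h\nu$, while $\|\mathbf S\|\le\sqrt\nu$. The matrix Bernstein inequality \cite[Theorem 1.6]{T} bounds the probability that the norm exceeds $t$ by
\[
n^{O(1)}\exp\Big(-\frac{t^2/2}{2h\nu+t\sqrt\nu/3}\Big).
\]
This gives the first claim. For the second, take one $\mathbf G_c$ to be the scalar $1$ and the others $0$.
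\end{proof}

\subsection{Proof of Lemma \ref{lem:trade}}

Fix an efficient estimator, and let $\tau$ be its pair test. Under $\mathsf{HSBM}(\Phi_0)$, let $\pi_=$ be the probability that $\tau$ accepts two nodes of one community. Let $\pi_{\ne}$ be the same probability for nodes of different communities. Because $\tau$ permutes the nodes, these numbers do not depend on the pair chosen.

\subsubsection{A good estimator separates the two probabilities}
At most $ns\sqrt k$ ordered pairs are accepted, so
\begin{equation}\label{eq:fp}
\pi_{\ne}\le\frac{s\sqrt k}{n-s}=\frac{\sqrt k}{k-1}\to0 .
\end{equation}
Let $A=1-\err(\hat\Phi,\Phi^*)$. Under an optimal matching of labels, let $n_c\le s$ count the correctly classified nodes in the $c$th estimated community. At most $\sqrt k$ estimated communities have size above $s\sqrt k$. So the sum of $n_c$ over the others is at least $n(A-k^{-1/2})$. By the Cauchy--Schwarz inequality, the sum of $n_c(n_c-1)$ over them is at least $ns(A-k^{-1/2})_+^2-n$. There are fewer than $ns$ ordered pairs within true communities, so
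\begin{equation}\label{eq:tp}
\pi_=\ge\E\big[(A-k^{-1/2})_+^2\big]-1/s .
\end{equation}

\subsubsection{Symmetry of the trade}
Consider two pairs of nodes. The first is $P=((1,u_1,1),(1,u_1,2))$, which is computable from $u_1$. Its nodes lie in one row of the grid and, by (L1), in different columns $c_1\ne c_2$.

The second is $P'=((1,u_1,i),(2,u_2,i'))$, where $i,i'$ are given by (L2) with $z=y_1$. It is computable from $(u_1,u_2,y_1)$. Its nodes lie in rows $1$ and $2$ and in a common column $c_0$.

Choose permutations $\rho,\rho'$ of $[j]$ with $\rho(c_1)=1$, $\rho(c_2)=2$ and $\rho'(1)=c_0$. Map the box in row $a$ and column $c$ onto the box in row $\rho(c)$ and column $\rho'(a)$. Choose these bijections so that $P$ goes to $P'$, and fix all nodes outside $U_x$. This permutation of $[n]$ exchanges the partitions $\Phi_0$ and $\Phi_x$ and preserves $U_x$. By (H2) it preserves $\mathsf Q_x$. Therefore
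\begin{equation}\label{eq:sym}
\E_{\mathsf Q_x}\tau(\mathbf W,P)=\E_{\mathsf Q_x}\tau(\mathbf W,P').
\end{equation}

\subsubsection{Combining the bounds}
Finding the trade, producing $\mathbf W$ from $\mathbf b$, and running $\tau$ is an efficient test. We apply (H1), \eqref{eq:hint1}, \eqref{eq:sym}, \eqref{eq:hint2} and (H1), in this order:
\begin{align*}
\pi_=&=\E_0\tau(\mathbf W,P)+o(1)=\E_1\tau(\mathbf W,P)+o(1)\\
&=\E_1\tau(\mathbf W,P')+o(1)\\
&\le C_0\,\E_0\tau(\mathbf W,P')+o(1)=C_0\pi_{\ne}+o(1).
\end{align*}
By \eqref{eq:fp} and \eqref{eq:tp}, $\E[A]\to0$. \qed

\subsection{Proof of Theorem \ref{thm:A}}

Put $\eta=\delta/(20d)$ and $\beta=1/2$. Let $j$ and $B$ be the largest powers of two not exceeding $n^{-\eta}\sqrt k$ and $n^{-\eta}\sqrt s$, respectively. Set $g=\lfloor k/j\rfloor$ and $m=s/B$. Since $s\ge k\ge n^\delta$, the conditions \eqref{eq:sizes} hold for large $n$, and $j\mid m$. Moreover,
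\begin{equation}\label{eq:hA}
m\le2n^\eta\sqrt s,\qquad1\le h=m/j\le4n^{2\eta}\sqrt{s/k}.
\end{equation}
We use the scheme of Section \ref{sec:norm}. The signal to be planted is
\[
\theta_e(x)=\mathbf 1\{e\subseteq U_x\}\big(T_e(\Phi_x)-j^{1-d}\big).
\]

\subsubsection{The signal is linear in $\xi(x)$}
Let $\mathbf y\in\{0,1\}^{B\times m}$ indicate the pairs $(w,y_w)$. Let $\mathbf J$ be the $s\times Bm$ matrix whose entries all equal $1/(jB)$. Then $\|\mathbf J\|=h$, and every entry of $\mathbf J\mathbf y$ is $1/j$. So $(\mathbf J+\mathbf N_{a,c})\mathbf y$ indicates the slots of community $(a,u_a)$ that carry the label $c$.

Fix $\mathbf a\in[j]^d$. Let $\mathbf P$ be the coordinate projection onto the tuples $(i_1,\dots,i_d)\in[s]^d$ for which the $d$ pairs $(a_t,\text{unit of }i_t)$ are distinct. Define
\[
\mathbf M_{\mathbf a}=\mathbf P\sum_{c=1}^j\bigotimes_{t=1}^d(\mathbf J+\mathbf N_{a_t,c})-j\,\mathbf J^{\otimes d}.
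\]
Suppose $e$ consists of the distinct nodes $(a_t,u_{a_t},i_t)$. Then entry $(i_1,\dots,i_d)$ of $\mathbf M_{\mathbf a}\mathbf y^{\otimes d}$ equals $T_e(\Phi_x)-j^{1-d}$. Indeed, if $\mathbf P$ removes this entry, two nodes of $e$ share a community and a unit. Their labels then differ, so $T_e(\Phi_x)=0$.

Now define $\boldsymbol\Theta\in\mathbb R^{\mathcal E\times\mathcal F}$. Fix an order of the nodes of each edge. If $e=((a_t,v_t,i_t))_{t\le d}$, row $e$ is supported on the indices whose first $d$ entries are $((a_t,v_t))_{t\le d}$. There it equals row $(i_1,\dots,i_d)$ of $\mathbf M_{\mathbf a}$. If $e$ meets an unnamed community, row $e$ is zero. Then
\[
\boldsymbol\Theta\,\xi(x)=\theta(x)\quad\text{for every }x.
\]
The matrix $\boldsymbol\Theta$ is block diagonal, and each block consists of distinct rows of some $\mathbf M_{\mathbf a}$. Hence $\|\boldsymbol\Theta\|\le\max_{\mathbf a}\|\mathbf M_{\mathbf a}\|$.

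\subsubsection{Bound on $\|\boldsymbol\Theta\|$}
For $S\subseteq[d]$, put $\mathbf V_{t,c}=\mathbf N_{a_t,c}$ if $t\in S$ and $\mathbf V_{t,c}=\mathbf J$ otherwise. Let $\mathbf M_S=\sum_c\bigotimes_t\mathbf V_{t,c}$. The terms with $|S|=1$ vanish because $\sum_c\mathbf N_{a,c}=0$. Thus
\begin{equation}\label{eq:expand}
\mathbf M_{\mathbf a}=-j(\mathbf I-\mathbf P)\mathbf J^{\otimes d}+\sum_{|S|\ge2}\mathbf P\mathbf M_S .
\end{equation}
All rows of $\mathbf J^{\otimes d}$ are equal, and $\mathbf I-\mathbf P$ keeps at most a fraction $d^2j/s$ of them. By \eqref{eq:hA}, the first term of \eqref{eq:expand} has norm at most
\[
jh^d\cdot d\sqrt{j/s}\le2d\,n^\eta\sqrt j\,h^{d-1}.
\]

For the other terms we decouple the factors. Give each pair $(a,\text{unit})$ an independent uniform color in $[d]$. Let $\mathbf D_t$ project onto the units whose pair with $a_t$ has color $t$. Averaging over the colors gives $\mathbf P=d^d\,\E_{\rm col}\bigotimes_t\mathbf D_t$. Hence
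\[
\|\mathbf P\mathbf M_S\|\le d^d\,\E_{\rm col}Z,\qquad Z:=\Big\|\sum_c\bigotimes_t\mathbf D_t\mathbf V_{t,c}\Big\|.
\]
For fixed colors, the families $(\mathbf D_t\mathbf V_{t,c})_c$ are independent across $t$. Pick $t_0\in S$. Bound the factors with $t\in S\setminus\{t_0\}$ by the second claim of Lemma \ref{lem:bern}. Then condition on them and apply the first claim to the factor $t_0$. With probability $1-n^{-\omega(1)}$,
\begin{align*}
Z&\le\sqrt j\,(\sqrt{2h}\log^2n)^{|S|}h^{d-|S|}\\
&\le Z_0:=(\sqrt2\log^2n)^d\sqrt j\,h^{d-1},
\end{align*}
where we used $|S|\ge2$. We always have $Z\le js^d$. So $\E_{\rm col}(Z-Z_0)_+$ has mean $n^{-\omega(1)}$ over the scheme. Apply Markov's inequality and a union bound over $\mathbf a$ and $S$. With probability $1-o(1)$,
\begin{equation}\label{eq:Theta}
\|\boldsymbol\Theta\|^2\le n^{3\eta}jh^{2d-2}=O\big(n^{4d\eta}\sqrt k\,(s/k)^{d-1}\big).
\end{equation}

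\subsubsection{Generating the hypergraph}
Let $\mu=1/\log n$. Apply Lemma \ref{lem:kernel} to each $b_f$, with $Q_0=N(0,1)$ and $Q_1=N(\mu,1)$. Here $Q_1\{L>2\}=n^{-\omega(1)}$ and $|\mathcal F|\le n^d$. Up to $o(1)$ in total variation, the output $\mathbf g$ has law $N(0,\mathbf I)$ under $\mathsf P_0$ and $N(\mu\xi(x),\mathbf I)$ under $\mathsf P_x$.

Choose $\gamma$ and $\lambda$ so that $N(0,1)$ exceeds $\gamma$ with probability $q$, and $N(\lambda,1)$ exceeds it with probability $p$. Since $p,q\in[1/R,1-1/R]$, we have $\lambda=O(p-q)$. By \eqref{eq:A} and \eqref{eq:Theta},
\[
\lambda^2\|\boldsymbol\Theta\|^2=O(n^{4d\eta}\sqrt k\,\Gamma)=O(n^{-4\delta/5})=o(\mu^2).
\]
So, with a fresh standard Gaussian vector $\mathbf g'$, we may form
\[
\mathbf Y=\lambda T(\Phi_0)+\frac\lambda\mu\boldsymbol\Theta\mathbf g+\Big(\mathbf I-\frac{\lambda^2}{\mu^2}\boldsymbol\Theta\boldsymbol\Theta^\top\Big)^{1/2}\mathbf g' .
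\]
Output $W_e=\mathbf 1\{Y_e>\gamma\}$.

In both cases $\mathbf Y$ is Gaussian with identity covariance. Under $\mathsf P_0$ its mean is $\lambda T(\Phi_0)$, which gives (H1). Under $\mathsf P_x$, write $\Sigma_e=T_e(\Phi_0)+T_e(\Phi_x)$. The mean of $Y_e$ is $\lambda(\Sigma_e-j^{1-d})$ if $e\subseteq U_x$, and $\lambda\Sigma_e/2$ otherwise. This gives (H2), and Lemma \ref{lem:trade} applies. \qed

\subsection{Proof of Theorem \ref{thm:B}}\label{sec:proofB}

Thresholding Gaussians cannot produce strong or sparse signals. We therefore choose a scheme in which each edge depends on only a bounded number of source bits.

Take $\eta$, $j$ and $g$ as in the previous proof. Since $k\le n^{2/3}$, we have $j\le\sqrt k\le s$, and so $j\mid s$. Let $m$ be the largest power of two not exceeding $n^{-\eta}j^{1-1/d}$, and let $B=\lfloor n^{-\eta}m\rfloor$. For large $n$, the conditions \eqref{eq:sizes} hold, $m\mid j$, and
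\begin{equation}\label{eq:paramB}
j(m/j)^d\le n^{-d\eta},\qquad mB\ge\tfrac1{32}\,n^{-5\eta}k^{1-1/d}.
\end{equation}

\subsubsection{The labeling scheme}
Split each unit into \emph{cells} of $m$ consecutive slots. Attach the cells to the switches $1,\dots,B$ cyclically. Each switch gets at most $h:=\lceil s/(mB)\rceil$ cells. If $h\ge2$, then $h\le2s/(mB)$, so \eqref{eq:B} and \eqref{eq:paramB} give
\begin{equation}\label{eq:hB}
h^d\,\frac{(p-q)^2}p\le64^dn^{5d\eta}s\Gamma=O(n^{-3\delta/4}).
\end{equation}
For each $a$ and each unit, draw an independent uniform bijection $\phi$ from the unit onto $[j]$. Put $\ell(a,i,z)=\phi(i+z)$, where $i+z$ denotes a cyclic shift within the cell of $i$. Then (L1) holds. For each $a$, a cell has a set of $m$ labels that does not depend on $z$. Each slot of the cell receives each of these labels under exactly one option.

Let $C=\lceil2/\eta\rceil$. Consider $d$ pairs $(a,\text{cell})$ that belong to distinct pairs $(a,\text{unit})$. Their label sets are independent uniform $m$-subsets of $[j]$. They share at least $C$ labels with probability at most $(j(m/j)^d)^C\le n^{-2d}$. There are at most $n^d$ such tuples. So with probability at least $1-n^{-2}$,
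\begin{equation}\label{eq:design}
\text{every such tuple shares at most $C$ labels.}
\end{equation}
Property (L2) holds if the first cells for $a=1$ and $a=2$ share a label, which has probability at least $1/n$. Both events can be checked efficiently. Repeated sampling therefore finds a scheme satisfying both.

\subsubsection{Witnesses}
Fix an order of the nodes of each edge. A \emph{witness} of $e=((a_t,v_t,i_t))_{t\le d}$ is an index
\[
f=\big((a_t,v_t)_{t\le d},\ (\sigma(i_t),z_t)_{t\le d}\big)
\]
that gives no switch two different options, and for which all the labels $\ell(a_t,i_t,z_t)$ are equal. Edges that meet an unnamed community have no witnesses. Let $E_f$ be the set of edges that $f$ witnesses. We need three facts.
\begin{enumerate}
\item If $e$ lies in a column of the grid, exactly one of its witnesses is active. Otherwise none is. This follows from the definition of $\Phi_x$.
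\item Each edge has at most $C$ witnesses. If it has one, then (L1) puts its nodes in distinct pairs $(a,\text{unit})$. The common label determines the witness, so \eqref{eq:design} applies.
\item $|E_f|\le Ch^d$. There are at most $h^d$ choices for the cells and $C$ choices for the common label. These determine the slots.
\end{enumerate}

\subsubsection{Generating the hypergraph}
Define $q_1<p_1\le1$ by
\[
(1-q_1)^C=1-q,\qquad(1-p_1)(1-q_1)^{C-1}=1-p .
\]
Then $q/C\le q_1\le q$ and $p_1-q_1\le R(p-q)$. The likelihood ratio $L_1$ of $\Ber(p_1)$ to $\Ber(q_1)$ is thus at most $\Lambda:=1+CR^2$. Also,
\[
\chi^2:=\frac{(p_1-q_1)^2}{q_1(1-q_1)}\le CR^4\,\frac{(p-q)^2}p .
\]
For each $f$, apply Lemma \ref{lem:kernel} to $b_f$ with $Q_0=\Ber(q_1)^{\otimes E_f}$ and $Q_1=\Ber(p_1)^{\otimes E_f}$. Call the output $(w_{f,e}:e\in E_f)$. We claim that, for a small enough constant $\beta$,
\begin{equation}\label{eq:tail}
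Q_1\{L>1/\beta\}\le n^{-3d}.
\end{equation}
If $h=1$, then $L\le\Lambda^C$, so $\beta\le\Lambda^{-C}$ suffices.

If $h\ge2$, then $V:=|E_f|\chi^2\le n^{-\delta/2}$ for large $n$, by fact 3) and \eqref{eq:hB}. Put $X_e=L_1(w_{f,e})-1$, so that $\log L\le\sum_eX_e$. Under $Q_1$ these variables are independent, with $\E X_e=\chi^2$, $\E X_e^2\le\Lambda\chi^2$ and $X_e\le\Lambda$. Bennett's inequality gives
\[
Q_1\{\log L>V+t\}\le(\mathrm eV/t)^{t/\Lambda}.
\]
Taking $t=6d\Lambda/\delta$ and $\beta\le\exp(-1-t)$ proves \eqref{eq:tail}.

Since $|\mathcal F|\le n^{2d}$, the total error of all the kernels is $o(1)$. Up to this error, the bits $w_{f,e}$ are independent. Under $\mathsf P_0$ they are all $\Ber(q_1)$. Under $\mathsf P_x$, those with $f$ active are $\Ber(p_1)$ instead.

If $T_e(\Phi_0)=1$, let $W_e$ be a fresh $\Ber(p)$ bit. Otherwise collect the bits $w_{f,e}$ over the witnesses $f$ of $e$. Pad them to $C$ bits with fresh $\Ber(q_1)$ bits, and let $W_e$ be their maximum.

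Under $\mathsf P_0$ this gives (H1). Under $\mathsf P_x$, fact 1) shows that $W_e\sim\Ber(p)$ if $T_e(\Phi_0)+T_e(\Phi_x)\ge1$, and $W_e\sim\Ber(q)$ otherwise. This gives (H2), and Lemma \ref{lem:trade} applies. \qed

\begin{proof}[Proof of Corollary \ref{cor:missing}]
Draw the set of observed edges first, and restrict each $E_f$ to it. Put $X_e=0$ for unobserved edges. Over the joint law of this set and the bits, the moment bounds on $X_e$ hold with $\varepsilon_n\chi^2$ in place of $\chi^2$. So \eqref{eq:tail} holds on average over the observed set, which suffices. The proof of Lemma \ref{lem:trade} does not use the alphabet of $W_e$.
\end{proof}

\section{Conclusion}

Assuming that partite hypergraph planted clique is hard, the balanced stochastic block model has a polynomial statistical--computational gap at every order $d\ge2$. For dense weak signals, the guarantee of \textsf{CRTMLE} is optimal among efficient algorithms up to a factor of about $\sqrt k$. For constant densities, its exponent $1/2$ is the best one valid for all $d$. It remains open to reach $\Gamma=n^{-o(1)}$ at a fixed order, and to start from planted clique in graphs.

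\appendices

\section{Proof of Lemma \ref{lem:source}}\label{app:source}

\subsection{Switches from Tuples of Parts}
Put $M=\lfloor n^{\eta/3}\rfloor$ and $K_0=\lceil M^{1-\eta/3}\rceil$. Let $r_1=\lfloor\log_Mg\rfloor$ and $r_2=\lfloor\log_Mm\rfloor$. For large $n$, both lie between $1$ and $r:=\lceil4/\eta\rceil$. By \eqref{eq:sizes},
\[
K_0^{r_1}\ge M^{r_1}n^{-\eta/3}\ge g\,n^{-2\eta/3}\ge j,
\]
and likewise $K_0^{r_2}\ge B$.

Take $r_1+r_2$ disjoint families of $K_0$ parts, each part having $M$ vertices. Give each community switch its own tuple of parts, one from each of the first $r_1$ families. Identify $M^{r_1}$ of its options with the ways of choosing one vertex from each of these parts. Treat the label switches in the same way with the other $r_2$ families. A choice of one vertex per part, called a transversal, now determines a setting. Let $x$ come from a uniformly random transversal.

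An index that uses a leftover option is never active, and we always give it a fresh $\Ber(\beta)$ bit. For any other index $f$, let $I_f$ be the union of the vertex sets of its $2d$ options. Then $f$ is active exactly when $I_f$ lies in the transversal. With $D:=2dr+1$ we have $|I_f|<D$. An option is determined by its vertex set. So at most $C_1:=2^{2dD}$ indices have the same set $I_f$.

\subsection{Revealed Switches}
Call a part \emph{revealed} if it belongs to a switch whose value is given to $\psi$. There are at most $3r$ such parts. Call $f$ \emph{exposed} if $I_f$ lies within the revealed parts. Let $\E_1^-$ be the variant of $\E_1$ in which exposed bits are $\Ber(\beta)$ even when active.

In \eqref{eq:hint1} no index is exposed, because every index contains an option of a label switch. So $\E_1^-=\E_1$ there. In \eqref{eq:hint2}, at most $2^{3r}C_1$ active indices are exposed. Their bits all equal $1$ with probability at least $1/C_0$, where $C_0:=\beta^{-2^{3r}C_1}$. Hence $\E_1\psi\le C_0\E_1^-\psi$. In both cases it remains to prove
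\begin{equation}\label{eq:goal}
\E_1^-\psi-\E_0\psi\to0 .
\end{equation}

\subsection{A Test for the Planted Clique}
Suppose the difference in \eqref{eq:goal} is at least $\alpha>0$ in absolute value for infinitely many $n$. Take an instance of Conjecture \ref{conj} of order $D$ with $\kappa=\eta/4$, and let $N=\lceil\log^2n\rceil$. Recall that $\beta=2^{-t}$.

Set aside $D+C_1t$ \emph{anchor} parts. From the other parts, form $N$ copies of the above system of families. The copies share their revealed parts and are otherwise disjoint. This needs $O(K_0\log^2n)\le K$ parts. In each copy, rename the vertices of every part, including the revealed ones, by an independent uniform permutation.

Now guess the clique vertex in each anchor part and each revealed part. There are polynomially many guesses. A guess gives the values of the revealed switches in every copy. We build the bits of each copy as follows.

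An exposed index gets a fresh $\Ber(\beta)$ bit. For any other index, $I_f$ can be completed to a $D$-set by guessed anchor vertices in at least $C_1t$ ways. Assign $t$ completions to $f$, using different completions for indices with the same $I_f$. Let $b_f$ be the product of these $t$ edge indicators. No edge is used twice, even across copies, because $I_f$ contains a vertex private to its copy.

Under $H_0$, for every guess, the copies are independent samples from the law defining $\E_0$. Under $H_1$, for the correct guess, they are independent samples from the law defining $\E_1^-$. Here the renaming makes the transversals of the copies independent and uniform.

For each guess, average $\psi$ over the copies. Compare this with the average over $N$ simulated samples from the law defining $\E_0$. Declare $H_1$ if, for some guess, the two averages differ by more than $\alpha/2$. By Hoeffding's inequality, an average of $N$ independent samples is within $\alpha/5$ of its mean with probability $1-n^{-\omega(1)}$. So the error under $H_0$ is $n^{-\omega(1)}$ for all $n$, and the error under $H_1$ is $n^{-\omega(1)}$ for infinitely many $n$.

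Given $M$, the test can try all of the polynomially many corresponding values of $n$. Its total error then tends to zero along an infinite sequence of $M$. This contradicts Conjecture \ref{conj}. \qed

\section{Proof of Proposition \ref{prop:mle}}\label{app:mle}

Take $r=d$ for the MLE and $r=2$ for the truncated MLE. The objective is $\sum_eW_eN_\Phi(e)$, where $N_\Phi(e)$ counts the $r$-subsets of $e$ that lie in one community of $\Phi$. Below, $c>0$ depends only on $d$ and may change between occurrences.

Fix a balanced $\Phi$. Let $t$ count the $r$-sets that lie in a community of $\Phi^*$ but not in one of $\Phi$. By balance, the reverse count is also $t$. The advantage of $\Phi^*$ is $\Delta=\sum_ec_eW_e$, where $c_e=N_{\Phi^*}(e)-N_\Phi(e)$. We have $|c_e|\le2^d$ and
\[
\E\Delta=t(p-q)\binom{s-r}{d-r},\qquad\sum_e|c_e|\le2t\binom{n-r}{d-r}.
\]
Bernstein's inequality gives
\[
\mathbb P\{\Delta\le0\}\le\exp\Big(-c\,t\,\frac{(p-q)^2s^{2(d-r)}}{p\,n^{d-r}}\Big).
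\]
Call a node \emph{misplaced} if its communities under $\Phi$ and $\Phi^*$ share at most $s/2$ nodes. Each misplaced node lies in at least $\frac12\binom{s-1}{r-1}$ of the $t$ sets. With $v$ misplaced nodes, the probability above is therefore at most $\exp(-cv\,\Gamma k^{r-1})$.

Intersections of size above $s/2$ form a partial matching between the two families of communities. So, up to renaming, $\Phi$ is determined by its misplaced nodes and their labels. At most $n^{2v}$ partitions have $v$ misplaced nodes, and only the true one has $v=0$. If $c\,\Gamma k^{r-1}\ge3\log n$, the union bound over $v\ge1$ is $O(1/n)$. \qed

\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}

On input $1$, sample from $Q_1$. On input $0$, repeatedly draw $z\sim Q_0$ and accept it with probability $(1-\beta L(z))_+$. Write $\zeta=Q_1\{L>1/\beta\}$. The acceptance probability is
\[
A=1-\beta+\E_{Q_0}(\beta L-1)_+\in[1-\beta,\ 1-\beta+\beta\zeta].
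\]
Thus $A\ge1/2$, and $n$ rounds suffice except with probability $2^{-n}$, which we ignore. On input $\Ber(\beta)$, the output has the following density with respect to $Q_0$:
\[
\beta L+\frac{1-\beta}A(1-\beta L)_+\ge\frac{1-\beta}A\ge1-\zeta .
\]
Hence its total variation distance from $Q_0$ is at most $\zeta$. \qed

\end{document}
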